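# A SHORT PROOF OF ADMISSIBILITY FOR THE ONE-SIDED SINGLE-STEP PROCEDURE

Claude

*Autonomous unpublished manuscript*

Suppose that $k$ one-sided hypotheses are tested about the means of a normal vector with known, nonsingular covariance matrix. Each false rejection costs $1$, each false acceptance costs $b>0$, and the costs are added. Cohen and Sackrowitz [*Ann. Statist.* **33** (2005) 126–144] proved that the single-step procedure is admissible when the covariance matrix is intraclass with correlation $\rho\ge-1/b$.

We derive their theorem from one linear inequality, used twice. The proof needs no weight function and no formula for the inverse covariance matrix, and it does not use the intraclass form. For any nonsingular covariance matrix we obtain the following:

(i) The single-step procedure is admissible if every correlation is at least $-1/b$. This holds for the null hypotheses $\mu_i=0$ with nonnegative means and for the null hypotheses $\mu_i\le0$ with unrestricted means.

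(ii) In the second problem the condition on the correlations can be dropped.

(iii) In the first problem the condition is necessary.

*AMS subject classifications.* 62C15, 62F03, 62J15.

*Key words and phrases.* Admissibility, additive loss, finite action problem, multiple endpoints, single-step procedure.

## 1. Introduction.

The most direct way to analyze several endpoints is to compare each statistic with its own fixed critical value. This is the single-step procedure. When the statistics are correlated, each carries information about the errors in the others, and the procedure ignores that information. It is therefore natural to ask whether some other procedure is uniformly better.

Lehmann (1957) supplied a framework for the question, in which the separate tests form one finite action problem and their losses are added. In that framework Cohen and Sackrowitz (CS) (2005a, Theorem 4.1) proved that the single-step procedure is admissible for equicorrelated normal statistics with $\rho\ge-1/b$. By contrast, CS (2005b) showed that the step-up procedure is inadmissible in the intraclass model with point null hypotheses.

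Later admissibility results for general covariance matrices include those of Cohen, Sackrowitz and Xu (2009) and Ghosh and Chakrabarti (2026) on residual-based step-down procedures. They concern the vector of component risks, for which the criterion of Matthes and Truax (1967) can be applied to one test at a time. Admissibility for the sum is a stronger property, because a competitor may do worse on one endpoint and recover on another. For the CS theorem we know of no proof other than the original.

That proof first shows, by binomial sums and a case analysis, that all $2^k$ limiting risks of a better procedure agree at the origin with those of the single-step procedure. It then inverts the intraclass matrix and forms a specially weighted combination of risks along $k+1$ rays. Finally it expands the derivative of this combination and checks that the weights cancel an unwanted term.

We keep three ideas of CS (2005a): extending risks by continuity, differentiating at the origin, and finishing with a pointwise comparison of signs. The new step is to use continuity and convexity together along each coordinate axis. There the other $k-1$ hypotheses all lie on the boundary between true and false, so each may be counted either way. As a result the risk inequality holds with *arbitrary* coefficients in $[-1/b,1]$ on those endpoints. We use it once with the coefficients zero and once with the coefficients equal to the correlations. This replaces the auxiliary theorem, the inversion, the weights and the expansion, and it explains the bound $-1/b$.

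The results, all for a normal vector with known nonsingular covariance matrix and additive loss, are as follows.

RESULT 1.1. If all correlations are at least $-1/b$, the single-step procedure is admissible for both point and composite null hypotheses. The intraclass case is the CS theorem.

RESULT 1.2. For the composite null hypotheses $\mu_i\le0$, with unrestricted means, it is admissible whatever the correlations.

RESULT 1.3. For the point null hypotheses $\mu_i=0$, with nonnegative means, it is inadmissible if some correlation is less than $-1/b$.

The proof of Result 1.1 is the main contribution, and it does not depend on the other two results. Section 2 fixes the model and notation, Section 3 defines the procedure, and Section 4 states the theorems. The Appendix contains the proofs.

## 2. Models and preliminaries.

2.1. *Models.* We observe

$$
\mathbf Z\sim N_k(\boldsymbol\mu,\Sigma),\tag{2.1}
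$$

where $\Sigma$ is known and positive definite. Positive rescaling of the coordinates changes none of the problems below, so we take $\Sigma=(\rho_{ij})$ with $\rho_{ii}=1$. The matrix is intraclass when $\rho_{ij}=\rho$ for all $i\ne j$. There are two testing problems. In each, a decision is required for every $i=1,\dots,k$:

$$
H_i:\mu_i=0\quad\text{vs}\quad K_i:\mu_i>0,\qquad\boldsymbol\mu\in[0,\infty)^k;\tag{2.2}
$$

$$
H_i:\mu_i\le0\quad\text{vs}\quad K_i:\mu_i>0,\qquad\boldsymbol\mu\in\mathbb R^k.\tag{2.3}
$$

2.2. *Preliminaries.* A procedure is described by a measurable map $\boldsymbol\psi:\mathbb R^k\to[0,1]^k$, where $\psi_i(\mathbf z)$ is the probability that $H_i$ is rejected when $\mathbf z$ is observed. Every such map can be realized by randomizing independently for each endpoint. With cost $1$ per false rejection and $b>0$ per false acceptance, the risk in either problem is

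$$
R(\boldsymbol\psi,\boldsymbol\mu)=\sum_{i:\,\mu_i\le0}E_{\boldsymbol\mu}\psi_i(\mathbf Z)+b\sum_{i:\,\mu_i>0}\bigl(1-E_{\boldsymbol\mu}\psi_i(\mathbf Z)\bigr).\tag{2.4}
$$

A procedure is admissible if no competitor has a risk that is nowhere larger and somewhere smaller.

The density $f_{\boldsymbol\mu}$ of $\mathbf Z$ satisfies

$$
\ell_{\boldsymbol\mu}(\mathbf z):=f_{\boldsymbol\mu}(\mathbf z)/f_{\mathbf 0}(\mathbf z)=\exp\bigl(\boldsymbol\mu'\Sigma^{-1}\mathbf z-\tfrac12\boldsymbol\mu'\Sigma^{-1}\boldsymbol\mu\bigr).\tag{2.5}
$$

For $\boldsymbol\mu$ in a bounded set, this ratio and its gradient in $\boldsymbol\mu$ are bounded by $Ae^{A\|\mathbf z\|}$ for some constant $A$. By dominated convergence, if $g$ is bounded and measurable, then $E_{\boldsymbol\mu}g(\mathbf Z)$ is continuous in $\boldsymbol\mu$ and

$$
\frac{d}{dt}E_{t\mathbf e_j}g(\mathbf Z)\Big|_{t=0}=E_{\mathbf 0}\bigl[g(\mathbf Z)(\Sigma^{-1}\mathbf Z)_j\bigr].\tag{2.6}
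$$

Here $\mathbf e_j$ is the $j$th coordinate vector.

## 3. The single-step procedure.

Fix any real numbers $C_1,\dots,C_k$, not necessarily equal, and put $\mathbf C=(C_1,\dots,C_k)'$.

PROCEDURE 3.1. The single-step procedure $\boldsymbol\varphi$ has $\varphi_i(\mathbf z)=1$ when $z_i>C_i$ and $\varphi_i(\mathbf z)=0$ otherwise.

For any procedure $\boldsymbol\psi$, the difference $\mathbf h=\boldsymbol\psi-\boldsymbol\varphi$ has $h_i\le0$ where $z_i>C_i$ and $h_i\ge0$ elsewhere. Thus

$$
\mathbf h(\mathbf z)'(\mathbf z-\mathbf C)=-\sum_{i=1}^k|h_i(\mathbf z)|\,|z_i-C_i|.\tag{3.1}
$$

## 4. Properties of single-step.

In each theorem $\Sigma$ is positive definite, $b>0$, and the risk is (2.4).

THEOREM 4.1. *Suppose $\rho_{ij}\ge-1/b$ for all $i\ne j$. If $R(\boldsymbol\psi,\boldsymbol\mu)\le R(\boldsymbol\varphi,\boldsymbol\mu)$ for all $\boldsymbol\mu\in[0,\infty)^k$, then $\boldsymbol\psi=\boldsymbol\varphi$ almost everywhere. Consequently $\boldsymbol\varphi$ is admissible for problems* (2.2) *and* (2.3).

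Appendix A.1 contains the proof.

REMARK 4.2. Taking $\rho_{ij}=\rho$ gives Theorem 4.1 of CS (2005a), including the boundary case $\rho=-1/b$. Their proof also takes $\Sigma$ to be nonsingular, and the singular case $\rho=1$, $k\ge2$, must indeed be excluded. In that case $Z_1-Z_2=\mu_1-\mu_2$ almost surely, so in problem (2.2) one improves on $\boldsymbol\varphi$ by also rejecting $H_1$ whenever $Z_1>Z_2$.

The next two theorems show that the two problems behave differently when the condition on the correlations fails.

THEOREM 4.3. *In problem* (2.3), *$\boldsymbol\varphi$ is admissible for every positive definite $\Sigma$ and every $b>0$.*

THEOREM 4.4. *In problem* (2.2), *$\boldsymbol\varphi$ is inadmissible if $\rho_{ij}<-1/b$ for some $i\ne j$.*

Both are proved in Appendix A.2.

# APPENDIX

**A.1. Proof of Theorem 4.1.** Put $\mathbf h=\boldsymbol\psi-\boldsymbol\varphi$ and $d_i(\boldsymbol\mu)=E_{\boldsymbol\mu}h_i(\mathbf Z)$. By (2.4), the inequality $R(\boldsymbol\psi,\boldsymbol\mu)\le R(\boldsymbol\varphi,\boldsymbol\mu)$ reads

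$$
\sum_{i:\,\mu_i>0}d_i(\boldsymbol\mu)-\frac1b\sum_{i:\,\mu_i\le0}d_i(\boldsymbol\mu)\ge0.\tag{A.1}
$$

We claim that, for every $j$ and every $t>0$,

$$
d_j(t\mathbf e_j)+\sum_{i\ne j}w_i\,d_i(t\mathbf e_j)\ge0\qquad\text{whenever all }w_i\in[-1/b,1].\tag{A.2}
$$

The left side is affine in the $w_i$, so it suffices to treat the case where each $w_i$ is $1$ or $-1/b$. In that case apply (A.1) with $\mu_j=t$, with $\mu_i=s>0$ where $w_i=1$, and with $\mu_i=0$ where $w_i=-1/b$. Letting $s\downarrow0$ proves the claim.

First take $w_i=0$ in (A.2) and let $t\downarrow0$. This gives $d_j(\mathbf 0)\ge0$ for every $j$. But (A.1) at $\boldsymbol\mu=\mathbf 0$ says that $\sum_jd_j(\mathbf 0)\le0$. Hence

$$
E_{\mathbf 0}\mathbf h=\mathbf 0.\tag{A.3}
$$

Next take $w_i=\rho_{ji}$, which lies in $[-1/b,1]$ by hypothesis. Then (A.2) says that $E_{t\mathbf e_j}(\Sigma\mathbf h)_j\ge0$ for $t>0$. This function of $t$ vanishes at $0$ by (A.3), so its derivative there is nonnegative. Add these derivatives over $j$, and use (2.6), the symmetry of $\Sigma$, (A.3) and (3.1) in turn:

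$$
0\le E_{\mathbf 0}\bigl[(\Sigma\mathbf h)'\Sigma^{-1}\mathbf Z\bigr]
=E_{\mathbf 0}[\mathbf h'\mathbf Z]
=E_{\mathbf 0}[\mathbf h'(\mathbf Z-\mathbf C)]
=-\sum_{i=1}^kE_{\mathbf 0}\bigl[\,|h_i|\,|Z_i-C_i|\,\bigr].\tag{A.4}
$$

Since $f_{\mathbf 0}>0$ and $z_i\ne C_i$ almost everywhere, $\mathbf h=\mathbf 0$ almost everywhere. The two risks therefore agree at every $\boldsymbol\mu\in\mathbb R^k$, and no strict improvement is possible in either problem. $\square$

The derivation of (A.3) is a version of the classical argument that an unbiased test is similar on the boundary [Lehmann (1986)]. The summed form of (2.6) is closely related to the divergence identity of Stein (1981). Neither result is needed above.

**A.2. Proofs of Theorems 4.3 and 4.4.**

PROOF OF THEOREM 4.3. If $b\le1$, Theorem 4.1 applies to every positive definite $\Sigma$. Let $b>1$, and suppose the risk of $\boldsymbol\psi$ nowhere exceeds that of $\boldsymbol\varphi$. Then (A.1) holds on all of $\mathbb R^k$. Also (A.3) holds, since its derivation did not involve the correlations.

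Repeat the proof of (A.2) with $\mu_j=-t<0$, after multiplying (A.1) by $-b$. The result is

$$
d_j(-t\mathbf e_j)+\sum_{i\ne j}w_i\,d_i(-t\mathbf e_j)\le0\qquad\text{whenever all }w_i\in[-b,1].
$$

Every correlation lies in $[-b,1]$, so we may take $w_i=\rho_{ji}$. Thus $E_{t\mathbf e_j}(\Sigma\mathbf h)_j$ is nonpositive for $t<0$ and vanishes at $t=0$. Its derivative at $0$ is again nonnegative, and (A.4) gives $\mathbf h=\mathbf 0$ almost everywhere. $\square$

PROOF OF THEOREM 4.4. Relabel so that $\rho=\rho_{12}<-1/b$. This forces $b>1$. It is enough to treat $k=2$. Indeed, the risk is additive, so an improvement of the first two tests based on $(Z_1,Z_2)$ remains an improvement when the other tests are appended unchanged.

Put $\varepsilon=-\rho-1/b>0$, $\mathbf u_1=(1/b,1)'$ and $\mathbf u_2=(1,1/b)'$. Define the squares

$$
B=(C_1-\varepsilon,C_1)\times(C_2-\varepsilon,C_2),\qquad B_i=B-\Sigma\mathbf u_i,\quad i=1,2.
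$$

The $i$th coordinate of $-\Sigma\mathbf u_i$ is $\varepsilon$. Hence $\varphi_i=0$ on $B$ and $\varphi_i=1$ on $B_i$. Let $\eta>0$ be the infimum of $f_{\mathbf 0}$ over the bounded set $B\cup B_1\cup B_2$. With $I$ denoting an indicator function, the tests

$$
\psi_i=\varphi_i+\eta\,(I_B-I_{B_i})/f_{\mathbf 0},\qquad i=1,2,
$$

take values in $[0,1]$. By (2.5), $\ell_{\boldsymbol\mu}(\mathbf z-\Sigma\mathbf u_i)=e^{-\boldsymbol\mu'\mathbf u_i}\ell_{\boldsymbol\mu}(\mathbf z)$. Therefore

$$
d_i(\boldsymbol\mu)=E_{\boldsymbol\mu}(\psi_i-\varphi_i)=M(\boldsymbol\mu)\bigl(1-e^{-\boldsymbol\mu'\mathbf u_i}\bigr),\qquad M(\boldsymbol\mu)=\eta\int_B\ell_{\boldsymbol\mu}(\mathbf z)\,d\mathbf z>0.
$$

Now consider $R(\boldsymbol\varphi,\boldsymbol\mu)-R(\boldsymbol\psi,\boldsymbol\mu)$. At the origin it is zero. When both means are positive it equals $b(d_1+d_2)>0$. At $(t,0)'$ or $(0,t)'$ with $t>0$, it equals

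$$
M(\boldsymbol\mu)\bigl[b(1-e^{-t/b})-(1-e^{-t})\bigr]=M(\boldsymbol\mu)\int_0^t\bigl(e^{-s/b}-e^{-s}\bigr)\,ds,
$$

which is positive because $b>1$. These cases exhaust $[0,\infty)^2$, so $\boldsymbol\psi$ dominates $\boldsymbol\varphi$. $\square$
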